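\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm{i}}
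\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hess}{Hess}

\title[Spectra of weakly correlated Gaussian matrices]{Total variation universality of the spectrum for Gaussian symmetric matrices with weakly correlated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the joint law of all the eigenvalues of an $n\times n$ real symmetric matrix whose entries on and above the diagonal are jointly Gaussian, with mean zero, variance one and pairwise correlations at most $\rho$ in absolute value. Nothing else is assumed, and the covariance may be singular. We prove that this law is within
\[
    C\,(n\rho+n^{-1/2})(\log n)^2
\]
in total variation of the corresponding law for independent entries, and also of an explicit linear image of the GOE eigenvalue law. Thus, if $n\rho(\log n)^2\to0$, no function of the spectrum can asymptotically detect the correlations, even when the laws of the matrices are mutually singular. This covers the model $\rho=O(n^{-1-\varepsilon})$ of Banerjee, Mukherjee and Pal, and the Tracy--Widom limit that they conjectured is one consequence. Equicorrelated entries give a distance of at least $c\min\{1,n\rho\}$, so the condition on $\rho$ is optimal up to the factor $(\log n)^2$. Under the same condition, all eigenvectors are completely delocalised. The proof combines a Kac--Rice formula for pairs of eigenvectors, a fermionic bound on the characteristic polynomial and a Stein kernel. It uses no local law.
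\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A universality theorem for random matrices usually concerns one kind of statistic, such as the largest eigenvalue, the gaps in the bulk or a linear statistic. For matrices with correlated entries, bulk universality was proved in \cite{AEK16,Che17,AEK19,EKS19} and edge universality in \cite{AC19,AEKS20}. Mesoscopic statistics are studied in \cite{EL26}. These works need the correlations to be summable, typically because they decay with the distance between the entries. The proofs of local universality also use a lower bound on the covariance. For an unstructured covariance, the results of \cite{BBvH23,BvH24} locate the spectrum, but not on the scale of the eigenvalue spacing.

A different hypothesis is that all correlations are uniformly small, with no geometry on the index set. The semicircle law holds for Gaussian entries with correlations at most $1/n$ \cite{CFK24}. Banerjee, Mukherjee and Pal \cite{BMP24} proved that the rescaled largest eigenvalue tends to $2$ when the correlations are $O(n^{-1-\varepsilon})$, and that this may fail at $\varepsilon=0$. On the evidence of simulations, they conjectured Tracy--Widom fluctuations for every $\varepsilon>0$. In their model the correlations of one entry with the others may add up to $n^{1-\varepsilon}$, and the covariance may be singular.

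Behind that conjecture lies a broader question: \emph{do such correlations leave any mark on the spectrum at all?} We show that they do not. The vector of all $n$ eigenvalues has the same law as for independent entries, up to a vanishing error in total variation. For $\varepsilon>1$ this is elementary, since the matrices themselves are then close in total variation. The content of our theorem is that passing to the eigenvalues gains a factor of $n$, up to logarithms, and this is the largest possible gain.

The closest earlier result that we know is due to Chen and Li \cite{CL26}. They prove that the spectrum is close to that of the GOE in total variation if polynomials of logarithmic degree cannot distinguish the matrix from the GOE and a fixed amount of independent GOE noise is then added. Their proof uses homogenisation of Dyson Brownian motion. We add no noise, and in general our matrices have no GOE component that could be split off (see Example~\ref{ex:singular}).

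\subsection{The model and the main result on the eigenvalues}
Let $X_n$ be a real symmetric $n\times n$ matrix, $n\ge2$, such that $(X_{ij})_{i\le j}$ is a centered Gaussian vector with
\begin{equation}\label{eq:model}
    \Var(X_{ij})=1,\qquad |\bbE[X_{ij}X_{kl}]|\le\rho\quad\text{whenever }\{i,j\}\ne\{k,l\}.
\end{equation}
Let $X_n^0$ be the matrix with $\rho=0$. Let $W$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Since the diagonal of $X_n$ has variance $1$ rather than $2$, we also introduce
\begin{equation}\label{eq:Wsharp}
    W^\sharp=\alpha_nW+\big(2^{-1/2}-\alpha_n\big)\frac{\Tr W}{n}\,I,\qquad \alpha_n=\sqrt{\frac{n+1}{n+2}}.
\end{equation}
We write $\lambda(A)=(\lambda_1(A),\dots,\lambda_n(A))$ for the eigenvalues of $A$ in decreasing order, and $\dTV$ for the total variation distance between the laws of two random vectors. The letters $C$ and $c$ denote positive absolute constants.

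\begin{theorem}\label{thm:main}
Under \eqref{eq:model},
\[
    \dTV\big(\lambda(X_n),\lambda(X_n^0)\big)\le C\,(n\rho+n^{-1/2})(\log n)^2.
\]
The same bound holds for $\dTV\big(\lambda(n^{-1/2}X_n),\lambda(W^\sharp)\big)$.
\end{theorem}

When $n\rho(\log n)^2\to0$, the spectra can therefore be coupled so that they are \emph{equal} with probability tending to one. Every limit in distribution for a function of $\lambda(X_n^0)$ then holds for $\lambda(X_n)$, whatever its scale and however many eigenvalues it involves. We record two cases.

\begin{corollary}\label{cor:local}
Assume \eqref{eq:model} with $n\rho(\log n)^2\to0$, and write $\lambda_j=\lambda_j(n^{-1/2}X_n)$.

(a) For fixed $k$, the vector $\big(n^{2/3}(\lambda_j-2)\big)_{j\le k}$ has the same limit law as for the GOE. In particular, $n^{2/3}(\lambda_1-2)$ converges to the GOE Tracy--Widom law.

(b) The total variation distance between the vectors of gaps $(\lambda_j-\lambda_{j+1})_{j<n}$ and $\alpha_n\big(\lambda_j(W)-\lambda_{j+1}(W)\big)_{j<n}$ tends to zero.
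\end{corollary}

Part (a) contains the conjecture of \cite{BMP24}. Part (b) gives the GOE spacing law at every bulk index. It also reaches far below the mean spacing, for instance to the Poisson law of the smallest gaps, which are of order $n^{-3/2}$ \cite{FTW19}.

\begin{proposition}\label{prop:lower}
For every $\rho\in[0,1]$ there is a matrix satisfying \eqref{eq:model} for which $\dTV(\lambda(X_n),\lambda(X_n^0))\ge c\min\{1,n\rho\}$.
\end{proposition}

\begin{remark}
For $n^{-3/2}\le\rho\le n^{-1}$, the worst distance over the class \eqref{eq:model} thus lies between $cn\rho$ and $Cn\rho(\log n)^2$. We do not know whether the logarithms are needed. In particular, we do not prove convergence in total variation under the sole condition $n\rho\to0$.
\end{remark}

\begin{example}\label{ex:singular}
Let $\rho=n^{-1-\varepsilon}$ with $0<\varepsilon<1$ and $n$ large. Divide the positions $i\le j$ into groups of size at least $1+1/\rho$. In a group of size $b$, take independent standard Gaussians, subtract their average and rescale to unit variance. The correlations within the group equal $-1/(b-1)$, so \eqref{eq:model} holds. Every group sums to zero. Hence the laws of $X_n$ and $X_n^0$ are mutually singular, and $X_n$ has no GOE component. Nevertheless their spectra are within $Cn^{-\min\{\varepsilon,1/2\}}(\log n)^2$ in total variation.
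\end{example}

The result extends to the linear ensembles considered in \cite{BMP24} when the coefficients are Gaussian scale mixtures, such as Laplace variables. Throughout, $\|\cdot\|$ is the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor.

\begin{corollary}\label{cor:mixture}
Let $Y_n=\sum_{\ell=1}^Ns_\ell g_\ell Q_\ell$, where the $Q_\ell$ are deterministic symmetric matrices and all the $s_\ell,g_\ell$ are independent. Suppose that $g_\ell$ is standard Gaussian, $\bbE s_\ell^2=1$ and $\Var(s_\ell^2)\le\mu^2$, and that the covariances of the entries of $Y_n$ satisfy \eqref{eq:model}. Then
\[
    \dTV\big(\lambda(Y_n),\lambda(X_n^0)\big)\le C\,(n\rho+n^{-1/2}+\mu q)(\log n)^2,
\]
where $q^2=n^{-2}\sum_\ell\big(\|Q_\ell\|^2+(\Tr Q_\ell)^2\big)^2$.
\end{corollary}

For example, if $\|Q_\ell\|^2+(\Tr Q_\ell)^2=O(n^2/N)$ uniformly in $\ell$, then $q=O(n/\sqrt N)$.

\subsection{A basis-free criterion and the eigenvectors}\label{subsec:general}
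Theorem~\ref{thm:main} follows from a statement in which individual correlations need not be small. Let $\Sym_n$ be the space of real symmetric matrices with $\langle A,B\rangle=\Tr AB$, and let $\cI$ be its identity operator. We identify a self-adjoint operator $K$ on $\Sym_n$ with the tensor satisfying $(KA)_{ij}=\sum_{k,l}K_{ijkl}A_{kl}$ and $K_{ijkl}=K_{jikl}=K_{klij}$. It has two partial traces,
\[
    K'_{kl}=\sum_iK_{iikl},\qquad K''_{jl}=\sum_iK_{ijil}.
\]
We add up the sizes of all its contractions:
\[
    \|K\|_*=\|K\|+\|K'\|+\|K''\|+|\Tr K'|+|\Tr K''|.
\]
This norm does not depend on the orthonormal basis of $\bbR^n$. Now let $H$ be any centered Gaussian element of $\Sym_n$, and define $E$ and $\kappa$ by
\begin{equation}\label{eq:general}
    \bbE\big[\langle H,A\rangle\langle H,B\rangle\big]=\frac2n\big\langle A,(\cI+E)B\big\rangle,\qquad \kappa=\frac{\|E\|_*}{n}.
\end{equation}
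The GOE is the case $E=0$.

\begin{theorem}\label{thm:general}
For every centered Gaussian $H\in\Sym_n$ with $n\ge2$,
\[
    \dTV\big(\lambda(H),\lambda(W)\big)\le C\kappa(\log n)^2.
\]
\end{theorem}

For comparison, $\dTV(H,W)$ is small only when $\|E\|$ is small. Theorem~\ref{thm:general} allows $\|E\|$ to be almost of order $n$.

The main step of the proof concerns the orthonormal eigenvectors $u_1,\dots,u_n$ of $H$. Let $\cV$ be the set of orthonormal pairs $(u,v)$ in $\bbR^n$, and let $\nu$ be the uniform probability measure on it. A set or function on $\cV$ is \emph{even} if it is invariant under $u\mapsto-u$ and under $v\mapsto-v$.

\begin{theorem}\label{thm:vectors}
For every $D>0$ there are $c_D,n_D>0$ with the following property. If $n\ge n_D$ and $\kappa(\log n)^2\le c_D$, then for every even Borel set $B\subset\cV$,
\[
    \bbP\big((u_a,u_b)\in B\text{ for some }a\ne b\big)\le n^6\nu(B)+n^{-D}.
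\]
The same holds for the eigenvectors of $X_n$ under \eqref{eq:model}, if $n\ge n_D$ and $n\rho(\log n)^2\le c_D$.
\end{theorem}

Since $\nu(\|u\|_\infty>t)\le2ne^{-nt^2/2}$, under these conditions $\max_a\|u_a\|_\infty\le C_D\sqrt{(\log n)/n}$ with probability at least $1-2n^{-D}$.

Let us explain where the factor $n$ is gained. Conjugating $H$ by an independent Haar orthogonal matrix does not change its spectrum. The conjugated matrix satisfies a Gaussian integration by parts formula with a random covariance, and this covariance may be averaged over the reflections in the eigenvectors. Only $O(n^2)$ of the $n^4$ coordinates of $E$ in the eigenbasis survive. Each involves at most two eigenvectors, and it would have size $\kappa/n$ if these were uniformly distributed.

We show that it has nearly this size. The Kac--Rice formula expresses the density of a pair of eigenvectors through a conditional moment of the characteristic polynomial, which we bound by a convergent fermionic expansion. This bound is available only for pairs that are not too atypical. That is enough, because along a path from $W$ to $H$ the eigenvectors cannot become very atypical without first becoming moderately so.

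Section~\ref{sec:prelim} collects four tools, with their sources. Section~\ref{sec:proofs} proves the results above, and Appendix~\ref{sec:misc} contains two deferred proofs.

\section{Preliminaries}\label{sec:prelim}

We often write $A+x$ for $A+xI$. For a self-adjoint operator $K$ on $\Sym_n$, note that $K'=KI$, that $\Tr K''$ is the trace of $K$, and that $\|K\|$ is its Hilbert--Schmidt norm. For $B\in\Sym_n$ we have $(B\otimes B)'=(\Tr B)B$ and $(B\otimes B)''=B^2$. Therefore
\begin{equation}\label{eq:rankone}
    \|B\otimes B\|_*\le4\big(\|B\|^2+(\Tr B)^2\big).
\end{equation}

\subsection{Stein kernels}

\begin{lemma}\label{lem:stein}
Let $\xi$ be a random vector in $\bbR^d$ with finite moments of all orders. Let $A$ be a bounded random symmetric $d\times d$ matrix on the same probability space, and suppose that
\begin{equation}\label{eq:stein}
    \bbE[\xi\cdot w(\xi)]=\bbE\langle I+A,\nabla w(\xi)\rangle\qquad\text{for all }w\in C_c^\infty(\bbR^d;\bbR^d).
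\end{equation}
If $Z$ is standard Gaussian in $\bbR^d$, then $\dTV(\xi,Z)\le C(\bbE\|A\|^2)^{1/2}$, with $C$ independent of $d$.
\end{lemma}

For $d=1$ this is Stein's classical bound. In higher dimensions, \cite{NPS14,LNP15} give bounds with an additional logarithm that depends on the regularity of the law of $\xi$. We have no such regularity, so in Appendix~\ref{sec:misc} we prove the lemma by localising their Ornstein--Uhlenbeck argument. We use it only as a tool and claim no priority for it.

\subsection{The Kac--Rice formula for two eigenvectors}
Let $n\ge3$ and $m=n-2$. For $(u,v)\in\cV$ and $x,y\in\bbR$, put
\begin{gather*}
    P=uu^\top+vv^\top,\qquad P^\perp=I-P,\qquad \Lambda=xuu^\top+yvv^\top,\\
    \Pi^\perp A=P^\perp AP^\perp,\qquad \Pi=\cI-\Pi^\perp.
\end{gather*}
Thus $\Pi$ is an orthogonal projection on $\Sym_n$, and $\Pi H=\Lambda$ means that $Hu=xu$ and $Hv=yv$. We identify the range of $\Pi^\perp$ with $\Sym_m$, and take determinants there. Formulas of the following type are well known; compare \cite{EKSh94,Fyo04}.

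\begin{lemma}\label{lem:KR}
Suppose that $\cI+E$ is positive definite. Let $Y$ have the conditional law of $\Pi^\perp H$ given $\Pi H=\Lambda$, and let $r$ be the ratio of the densities of $\Pi H$ and $\Pi W$ at $\Lambda$. Then for every Borel $\varphi\ge0$ that is even in $(u,v)$,
\[
    \bbE\sum_{a\ne b}\varphi\big(u_a,u_b,\lambda_a(H),\lambda_b(H)\big)=\int_{\cV}\int_{\bbR^2}\varphi\,\varrho\;dx\,dy\,d\nu,
\]
where
\[
    \varrho(u,v,x,y)=\gamma_n\,|x-y|\,e^{-n(x^2+y^2)/4}\,r\;\bbE\big|\det(Y-x)\det(Y-y)\big|
\]
and $\gamma_n\le n^2e^n$ depends only on $n$.
\end{lemma}

\begin{proof}
By Mehta's integral \cite[Section 2.5]{AGZ10},
\[
    Z_k:=\int_{\bbR^k}\prod_{i<j}|t_i-t_j|\,e^{-n\|t\|^2/4}\,dt=\Big(\frac2n\Big)^{k(k+1)/4}(2\pi)^{k/2}\prod_{j=1}^k\frac{\Gamma(1+j/2)}{\Gamma(3/2)}.
\]
For $k=n$, the normalised integrand is the density of the unordered eigenvalues of $W$, and the eigenvectors form an independent Haar basis, up to signs. The same is true of $W'=\Pi^\perp W$ with $k=m$. Put $\gamma_n=n(n-1)Z_m/Z_n$. Separating two eigenvalues from the others gives, for Borel $g\ge0$,
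\begin{multline*}
    \bbE\Big[g(W)\sum_{a\ne b}\varphi\Big]=\gamma_n\int_{\cV}\int_{\bbR^2}\varphi\,|x-y|\,e^{-n(x^2+y^2)/4}\\
    \times\bbE\big[g(\Lambda+W')\,|\det(W'-x)\det(W'-y)|\big]\,dx\,dy\,d\nu,
\end{multline*}
where the sum is over the eigenpairs of $W$. Let $g$ be the density of the law of $H$ with respect to that of $W$. Since $\Pi W$ and $W'$ are independent, $g(\Lambda+\cdot)$ equals $r$ times the density of the law of $Y$ with respect to that of $W'$. This proves the formula. By the duplication formula, $Z_n/Z_m=8\sqrt{\pi n/2}\;n!/n^n\ge e^{-n}$.
\end{proof}

\subsection{A duality for the squared determinant}
The next identity is a case of the GOE--GSE duality for characteristic polynomials \cite{BH01,Des09}. A short proof in our normalisation is in Appendix~\ref{sec:misc}.

\begin{lemma}\label{lem:duality}
Let $W'\in\Sym_m$ be centered Gaussian with covariance $\frac2n\cI$. Let $z=(z_0,z')\in\bbR\times\bbR^5$ have independent $N(0,\frac1{2n})$ coordinates, and put $z_\pm=z_0\pm\|z'\|$. Then for all $A\in\Sym_m$,
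\[
    \bbE\det(A+W')^2=\bbE\big[\det(A+\ii z_+)\det(A+\ii z_-)\big].
\]
\end{lemma}

\subsection{Fermionic operators}
Let $(c_x)$ be the annihilation operators on the fermionic Fock space (the exterior algebra) over a finite set of modes, and let $\Omega$ be the vacuum. With $\{S,T\}=ST+TS$, we have
\[
    \{c_x,c_y\}=0,\qquad\{c_x,c_y^*\}=\delta_{xy},\qquad c_x\Omega=0.
\]
The number of particles is $\sum_xc_x^*c_x$. Let $\mathsf P_k$ be the projection onto the states with at most $k$ particles.

\begin{definition}
A \emph{normal form} of degree $p$ with coefficient tensor $T$ is an operator
\[
    \widehat T=\sum_{x_1,\dots,x_p}T_{x_1\dots x_p}\,c_{x_1}^*\cdots c_{x_j}^*\,c_{x_{j+1}}\cdots c_{x_p},\qquad0\le j\le p.
\]
A normal form of degree $0$ is a scalar.
\end{definition}

In degree $4$, the Cauchy--Schwarz inequality bounds $\mathsf P_k\widehat T\mathsf P_k$ by $Ck^2\|T\|$. We need a bound that is linear in $k$. For operators that preserve the number of particles, this is a theorem of Christiansen \cite{Chr24}. We use his argument, which rests on an idea of Bell \cite{Bel62}.

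\begin{lemma}\label{lem:fermion}
If $\widehat T$ is a normal form of degree $0$, $2$ or $4$ and $k\ge1$, then $\|\mathsf P_k\widehat T\mathsf P_k\|_{\op}\le Ck\|T\|$.
\end{lemma}

\begin{proof}
Let $h$ be the supremum of the left side over all such forms with $\|T\|\le1$. It is finite, since the space is finite dimensional. Consider a form of degree $p\in\{2,4\}$ with $\|T\|\le1$. Passing to the adjoint if necessary, we may write $\widehat T=\sum_xc_x^*R_x$. Here $R_x$ is a normal form of odd degree $p-1$ with coefficient tensor $T_x$, and $\sum_x\|T_x\|^2\le1$. For unit vectors $\phi,\phi'$ in the range of $\mathsf P_k$,
\[
    |\langle\phi',\widehat T\phi\rangle|^2\le\sum_x\|c_x\phi'\|^2\sum_x\|R_x\phi\|^2\le k\sum_x\big\langle\phi,\{R_x^*,R_x\}\phi\big\rangle.
\]
In $R_x^*R_x$ and in $R_xR_x^*$, move all creation operators to the left. The two terms without a contraction cancel, because $p-1$ is odd. What remains is a bounded number of normal forms of degree $0$, $2$ or $4$. The coefficient tensor of each is obtained by contracting some indices of $\overline{T_x}$ with indices of $T_x$, so its norm is at most $\|T_x\|^2$. The right side is therefore at most $Ckh$. Hence $h^2\le\max\{1,Ckh\}$, which proves the lemma.
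\end{proof}

\section{Proofs}\label{sec:proofs}

We first derive Theorem~\ref{thm:main} from Theorem~\ref{thm:general}. We then reduce Theorem~\ref{thm:general} to an estimate on eigenvectors, which is proved last.

\subsection{Proofs of Theorem~\ref{thm:main}, its corollaries and Proposition~\ref{prop:lower}}\label{subsec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cD$ and $\cJ$ be the orthogonal projections of $\Sym_n$ onto the diagonal matrices and onto the multiples of $I$. The covariance of $X_n^0$ is $2(\cI-\frac12\cD)$. Consider any centered Gaussian matrix $X$, and write its covariance as $2(\cI-\frac12\cD+F)$. Put
\[
    \cT=\alpha_n(\cI-\cJ)+2^{-1/2}\cJ,\qquad H=n^{-1/2}\cT^{-1}X.
\]
Then $W^\sharp=\cT W$. For every $A$, the matrices $A$ and $\cT A$ have the same eigenvectors, and $\lambda(\cT A)$ is a function of $\lambda(A)$. The operator $E$ associated with $H$ is $\cT^{-1}(R+F)\cT^{-1}$, where
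\[
    R=\cI-\tfrac12\cD-\cT^2=\frac{\cI-\cJ}{n+2}-\frac{\cD-\cJ}2.
\]
We have $R'=RI=0$, so $\cT^{-1}R\cT^{-1}=\alpha_n^{-2}R$. From $\cI''=\frac{n+1}2I$, $\cJ''=\frac1nI$ and $\cD''=I$ we get $R''=0$. Hence $\|R\|_*=\|R\|\le2\sqrt n$.

Next, $\cT^{-1}F\cT^{-1}$ is a linear combination, with bounded coefficients, of $F$, $G=\cJ F+F\cJ$ and $\cJ F\cJ$. Since $G=\frac1n(I\otimes F'+F'\otimes I)$, we have
\[
    \|G\|\le2n^{-1/2}\|F'\|,\qquad G'=F'+\tfrac1n(\Tr F')I,\qquad G''=\tfrac2nF'.
\]
Also $\cJ F\cJ=\frac1n(\Tr F')\cJ$ and $\|\cJ\|_*\le5n$. Altogether,
\begin{equation}\label{eq:kappaF}
    \kappa\le C\big(n^{-1}\|F\|_*+n^{-1/2}\big).
\end{equation}
Theorem~\ref{thm:general} now gives
\begin{equation}\label{eq:TVF}
    \dTV\big(\lambda(n^{-1/2}X),\lambda(W^\sharp)\big)\le C\big(n^{-1}\|F\|_*+n^{-1/2}\big)(\log n)^2.
\end{equation}
For $X=X_n$, all entries of the tensor $F$ are at most $\rho/2$ in absolute value. Each of the five terms of $\|F\|_*$ is then at most $n^2\rho/2$. This proves the second assertion of the theorem. The first follows by applying it to both $X_n$ and $X_n^0$.
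\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
By Theorem~\ref{thm:main} we may replace $n^{-1/2}X_n$ by $W^\sharp$. The gaps of $W^\sharp$ are $\alpha_n$ times those of $W$, which gives (b). Since $\alpha_n=1+O(1/n)$ and $\Tr W\sim N(0,2)$, we have $\lambda_j(W^\sharp)=\lambda_j(W)+O_P(1/n)$. So (a) follows from the edge limit for the GOE \cite{TW96,RRV11}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
Given $(s_\ell)$, the matrix $Y_n$ is centered Gaussian. Its operator $F$ equals $F_0+\frac12\sum_\ell(s_\ell^2-1)Q_\ell\otimes Q_\ell$, where $F_0$ is deterministic and $\|F_0\|_*\le3n^2\rho$. Each of the five terms of $\|\cdot\|_*$ is the Euclidean norm of a linear image. By independence and \eqref{eq:rankone}, $\bbE\|F\|_*\le3n^2\rho+C\mu nq$. Average \eqref{eq:TVF} over $(s_\ell)$, using the convexity of total variation, and then apply \eqref{eq:TVF} to $X_n^0$.
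\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $X_n=\sqrt{1-\rho}\,X_n^0+\sqrt\rho\,g\bone\bone^\top$ with an independent standard Gaussian $g$. This is a version of the test model of \cite{BMP24}. The sums of the eigenvalues of $X_n$ and $X_n^0$ are centered Gaussians with variances $n(1+(n-1)\rho)$ and $n$. Their total variation distance is at least $c\min\{1,n\rho\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
The following quantity measures how atypical a pair of vectors is for $E$.

\begin{definition}
For $(u,v)\in\cV$, let
\[
    \vartheta(u,v)=\max\;n^{k/2-1}\,\big\|T[w_1,\dots,w_k]\big\|.
\]
The maximum is over $T\in\{E,E',E''\}$, over all choices of $k\ge1$ of the indices of $T$, and over $w_1,\dots,w_k\in\{u,v\}$. The tensor $T[w_1,\dots,w_k]$ is obtained by contracting the chosen indices with these vectors.
\end{definition}

The function $\vartheta$ is even. We shall see that it is $O(\kappa)$ for a uniformly random pair.

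\begin{proposition}\label{prop:typical}
For every $D>0$ there are $C_D,c_D,n_D>0$ such that the following holds when $n\ge n_D$ and $\kappa(\log n)^2\le c_D$. With probability at least $1-n^{-D}$, the spectrum of $H$ is simple and lies in $(-4,4)$, and
\[
    \max_{a\ne b}\vartheta(u_a,u_b)\le C_D\,\kappa(\log n)^2.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For an orthogonal matrix $O$, let $E^O$ be the operator $A\mapsto O\,E(O^\top AO)\,O^\top$. Take $O$ Haar distributed and independent of $H$, and put $\xi=\sqrt{n/2}\;OHO^\top$. Given $O$, this is a centered Gaussian vector in the Euclidean space $\Sym_n$ with covariance $\cI+E^O$. So \eqref{eq:stein} holds with $A=E^O$.

Choose the eigenvectors of $H$ measurably. For $\sigma\in\{-1,1\}^n$ let $R_\sigma=\sum_a\sigma_au_au_a^\top$. The pair $(H,OR_\sigma)$ has the same law as $(H,O)$. It also produces the same $\xi$, because $R_\sigma HR_\sigma=H$. Hence \eqref{eq:stein} holds with $A=(E^{R_\sigma})^O$. By linearity, it holds with
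\[
    A=\bar E^{\,O},\qquad\bar E=2^{-n}\sum_\sigma E^{R_\sigma}.
\]
In the eigenbasis, $E^{R_\sigma}$ has coordinates $\sigma_a\sigma_b\sigma_c\sigma_d\,E[u_a,u_b,u_c,u_d]$. The averaging leaves a coordinate unchanged if $a,b,c,d$ are equal in pairs, and sends it to zero otherwise. At most $3n^2$ coordinates remain. Each is at most $n^{-1}\max_{a\ne b}\vartheta(u_a,u_b)$ in absolute value. Thus
\[
    \|A\|^2\le\min\Big\{3\max_{a\ne b}\vartheta(u_a,u_b)^2,\ \kappa^2n^2\Big\}.
\]

Take $D=2$ in Proposition~\ref{prop:typical}. If $\kappa(\log n)^2>c_2$, the theorem is trivial. Otherwise $\bbE\|A\|^2\le C\kappa^2(\log n)^4$. This follows from the proposition if $n\ge n_2$, and from $\|A\|\le\kappa n$ if $n<n_2$. As $\sqrt{n/2}\,W$ is standard Gaussian in $\Sym_n$, Lemma~\ref{lem:stein} gives $\dTV(OHO^\top,W)\le C\kappa(\log n)^2$. Taking eigenvalues completes the proof.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:typical} and Theorem~\ref{thm:vectors}}
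In this subsection $n$ exceeds a sufficiently large absolute constant, and $m=n-2$. Put $\omega(x)=1$ for $|x|<3$ and $\omega(x)=e^{-n/6}$ for $|x|\ge3$. We need three lemmas. The first controls the characteristic polynomial up to a polynomial factor.

\begin{lemma}\label{lem:det}
There is an absolute constant $\beta_0>0$ with the following property. Let $Y\in\Sym_m$ be Gaussian with mean $M$ and covariance $\frac2n\cI+K$, and suppose that
\[
    \beta:=\|M\|+|\Tr M|+\|K\|_*\le\beta_0.
\]
Then for all $x\in\bbR$,
\[
    \bbE\det(Y-x)^2\le2n^3\,\omega(x)^2\,e^{nx^2/2-n}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: removing the GOE part.} The operator $K$ need not be positive, so we use a formal Gaussian expectation. For a polynomial $f$ on $\Sym_m$, set
\[
    \cE[f]=\Big(\exp\big(\langle M,\nabla\rangle+\tfrac12\langle\nabla,K\nabla\rangle\big)f\Big)(0).
\]
The same formula, with $\frac2n\cI+K$ in place of $K$, gives $\bbE f(Y)$. Hence $\bbE f(Y)=\cE[A\mapsto\bbE f(A+W')]$, with $W'$ as in Lemma~\ref{lem:duality}. Define the polynomial
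\[
    \Psi(\zeta_1,\zeta_2)=\cE\big[A\mapsto\det(A+\zeta_1)\det(A+\zeta_2)\big].
\]
By Lemma~\ref{lem:duality},
\begin{equation}\label{eq:dual}
    \bbE\det(Y-x)^2=\bbE\,\Psi(-x+\ii z_+,\,-x+\ii z_-).
\end{equation}

\emph{Step 2: the fermionic expansion.} We claim that if $\beta_0$ is small enough, then
\begin{equation}\label{eq:claim}
    \big|\cE\big[\det(I+t_1A)\det(I+t_2A)\big]\big|\le2\qquad\text{for }t_1,t_2\in\bbC,\ |t_1|,|t_2|\le2.
\end{equation}
We use the standard operator form of a Grassmann integral. Take a Fock space with $4m$ modes, and call the annihilation operators $a_{is},b_{is}$, where $i\le m$ and $s\in\{1,2\}$. The operators
\[
    \psi_{is}=a_{is}+b_{is}^*,\qquad\tilde\psi_{is}=a_{is}^*-b_{is}
\]
all anticommute with each other and square to zero. By Wick's theorem, for indices $\mathbf i_p,\mathbf j_p\in\{1,\dots,m\}\times\{1,2\}$,
\[
    \big\langle\Omega,\psi_{\mathbf i_1}\tilde\psi_{\mathbf j_1}\cdots\psi_{\mathbf i_k}\tilde\psi_{\mathbf j_k}\Omega\big\rangle=\det\big(\delta_{\mathbf i_p\mathbf j_{p'}}\big)_{p,p'\le k}.
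\]
Put $S_{ij}=\sum_st_s\psi_{is}\tilde\psi_{js}$. These operators commute and are nilpotent. The expansion of a determinant in principal minors gives
\[
    \det(I+t_1A)\det(I+t_2A)=\Big\langle\Omega,\exp\Big(\sum_{i,j}A_{ij}S_{ij}\Big)\Omega\Big\rangle.
\]
Applying $\cE$, we see that the left side of \eqref{eq:claim} equals $|\langle\Omega,e^V\Omega\rangle|$, where
\[
    V=\sum_{i,j}M_{ij}S_{ij}+\frac12\sum_{i,j,k,l}K_{ijkl}S_{ij}S_{kl}.
\]
Expand $V$ in the operators $a,b,a^*,b^*$ and move the creation operators to the left. Each contraction identifies two of the indices $i,j,k,l$ and sums over their common value. So $V$ is a linear combination of a bounded number of normal forms of degree $0$, $2$ or $4$, with bounded scalar factors. Up to a relabelling of indices, their coefficient tensors are among
\[
    M,\quad\Tr M,\quad K,\quad K',\quad K'',\quad\Tr K',\quad\Tr K''.
\]
Lemma~\ref{lem:fermion} gives $\|\mathsf P_{4k}V\mathsf P_{4k}\|_{\op}\le C\beta k$ for $k\ge1$. Since $V$ creates at most four particles,
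\[
    \frac{|\langle\Omega,V^k\Omega\rangle|}{k!}=\frac{|\langle\Omega,(\mathsf P_{4k}V\mathsf P_{4k})^k\Omega\rangle|}{k!}\le\frac{(C\beta k)^k}{k!}\le(Ce\beta)^k.
\]
Summing over $k$ proves \eqref{eq:claim} when $Ce\beta_0\le1/2$.

By \eqref{eq:claim}, $|\Psi(\zeta_1,\zeta_2)|\le2|\zeta_1\zeta_2|^m$ when $|\zeta_1|,|\zeta_2|\ge1/2$. The maximum principle, applied to each variable in turn, yields
\begin{equation}\label{eq:Psi}
    |\Psi(\zeta_1,\zeta_2)|\le2\max\{\tfrac12,|\zeta_1|\}^m\max\{\tfrac12,|\zeta_2|\}^m\qquad\text{on }\bbC^2.
\end{equation}

\emph{Step 3: a contour shift.} The density of $z_0$ is proportional to $e^{-nz_0^2}$. Shifting $z_0$ to $z_0-\ii x/2$ in \eqref{eq:dual} gives
\[
    \bbE\det(Y-x)^2\le e^{nx^2/4}\,\bbE|\Psi(\zeta_+,\zeta_-)|,\qquad\zeta_\pm=-x/2+\ii z_\pm.
\]
We have $\max\{\frac12,t\}\le e^{(t^2-1)/2}$ for $t\ge0$, and $|\zeta_+|^2+|\zeta_-|^2=x^2/2+2\|z\|^2$. Moreover $\bbE e^{m\|z\|^2}=(1-m/n)^{-3}=n^3/8$. So \eqref{eq:Psi} gives
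\[
    \bbE\det(Y-x)^2\le\frac{n^3}4\,e^{(n+m)x^2/4-m}\le2n^3e^{nx^2/2-n}.
\]
If $|x|\ge3$, then $|\zeta_\pm|\ge3/2$. For $t\ge3/2$ we have $t\le e^{(t^2-1)/2-1/5}$. The bound then improves by the factor $e^{-2m/5}\le e^{-n/3}$.
\end{proof}

\begin{lemma}\label{lem:intensity}
There is an absolute constant $\vartheta_0\in(0,1)$ with the following property. Suppose that $\cI+E$ is positive definite, $\kappa\le\vartheta_0$, $\vartheta(u,v)\le\vartheta_0$ and $|x|,|y|\le4$. Then
\[
    \varrho(u,v,x,y)\le4n^5\,|x-y|\,\omega(x)\,\omega(y).
\]
\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta(u,v)$ and work in an orthonormal basis with $e_1=u$ and $e_2=v$. Then $\Pi$ keeps the entries that have at least one index in $\{1,2\}$. A slice of $E$, $E'$ or $E''$ in which $k\ge1$ indices are fixed at values in $\{1,2\}$ has norm at most $\vartheta n^{1-k/2}$. Let $E_1=\Pi E\Pi$, regarded as an operator on the range of $\Pi$. Note that
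\[
    \Tr E_1=2\sum_{i\le2}E''_{ii}-\sum_{i,j\le2}E_{ijij},\qquad EP^\perp=E'-EP.
\]
Counting fixed indices gives
\begin{align}
    \|E\Pi\|+\|\Pi EP^\perp\|&\le C\vartheta\sqrt n,\label{eq:s1}\\
    \|E_1\|+|\Tr E_1|+\|E\Lambda\|+|\langle EP^\perp,\Lambda\rangle|&\le C\vartheta,\label{eq:s2}\\
    \|E_1\Lambda\|&\le C\vartheta/\sqrt n,\label{eq:s3}\\
    |\langle\Lambda,E\Lambda\rangle|&\le C\vartheta/n.\label{eq:s4}
\end{align}
Here $E\Pi$ is a product of operators, while $EP$, $EP^\perp$ and $E\Lambda$ are images of matrices under $E$. We take $\vartheta_0$ small enough that $\|E_1\|\le1/2$.

\emph{The density ratio.} For $|t|\le1/2$ we have $\log(1+t)\ge t-t^2$ and $1-(1+t)^{-1}\le t$. By \eqref{eq:s2} and \eqref{eq:s4},
\begin{align*}
    r&=\det(\cI+E_1)^{-1/2}\exp\Big(\frac n4\big\langle\Lambda,\Lambda-(\cI+E_1)^{-1}\Lambda\big\rangle\Big)\\
    &\le\exp\Big(\frac12|\Tr E_1|+\frac12\|E_1\|^2+\frac n4\langle\Lambda,E\Lambda\rangle\Big)\le e^{C\vartheta}.
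\end{align*}

\emph{The conditional mean.} By Gaussian regression, $Y$ has mean
\[
    M=\Pi^\perp E(\cI+E_1)^{-1}\Lambda=\Pi^\perp E(\Lambda-\Xi),\qquad\Xi=(\cI+E_1)^{-1}E_1\Lambda.
\]
The matrix $\Xi$ lies in the range of $\Pi$, and $\|\Xi\|\le C\vartheta/\sqrt n$ by \eqref{eq:s3}. Hence \eqref{eq:s1} and \eqref{eq:s2} give
\begin{align*}
    \|M\|&\le\|E\Lambda\|+\|E\Pi\|\,\|\Xi\|\le C\vartheta,\\
    |\Tr M|=|\langle EP^\perp,\Lambda-\Xi\rangle|&\le|\langle EP^\perp,\Lambda\rangle|+\|\Pi EP^\perp\|\,\|\Xi\|\le C\vartheta.
\end{align*}

\emph{The conditional covariance.} It equals $\frac2n\cI+K$, where $K=\frac2n(K_0-K_1)$ and
\[
    K_0=\Pi^\perp E\Pi^\perp,\qquad K_1=\Pi^\perp E\Pi\,(\cI+E_1)^{-1}\,\Pi E\Pi^\perp.
\]
The tensor $K_0$ is the restriction of $E$ to indices larger than $2$. Each of its contractions differs from the corresponding restricted contraction of $E$ by a bounded number of slices of $E$, $E'$ and $E''$. So $\|K_0\|_*\le C\kappa n$. The operator $K_1$ is positive semidefinite, and hence of the form $\sum_jB_j\otimes B_j$ with $B_j\in\Sym_m$. By \eqref{eq:rankone} and \eqref{eq:s1},
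\[
    \|K_1\|_*\le4\big(\Tr K_1+\langle P^\perp,K_1P^\perp\rangle\big)\le8\big(\|E\Pi\|^2+\|\Pi EP^\perp\|^2\big)\le C\vartheta^2n.
\]
Thus $\|K\|_*\le C(\kappa+\vartheta^2)$.

For small $\vartheta_0$, we conclude that $r\le2$ and that Lemma~\ref{lem:det} applies to $Y$. By the Cauchy--Schwarz inequality,
\[
    \bbE|\det(Y-x)\det(Y-y)|\le2n^3\omega(x)\omega(y)\,e^{n(x^2+y^2)/4-n}.
\]
The exponential factors cancel when we insert this into Lemma~\ref{lem:KR}, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:haar}
For all $L>0$, we have $\nu(\vartheta>\kappa L)\le Ce^{-c\sqrt L}$.
\end{lemma}

\begin{proof}
We may assume that $\kappa>0$. Let $G$ be an $n\times2$ matrix with independent standard Gaussian columns $g_1,g_2$. Then $(u,v)=G(G^\top G)^{-1/2}$ has law $\nu$ and is independent of $G^\top G$. The event $G^\top G\succeq\frac n4I$ has probability at least $1/2$. On it, $u$ and $v$ are linear combinations of $g_1,g_2$ with coefficients at most $2/\sqrt n$ in absolute value. By multilinearity and independence,
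\[
    \nu(\vartheta>\kappa L)\le2\,\bbP\big(\max\|T[g_{i_1},\dots,g_{i_k}]\|>4^{-4}L\kappa n\big),
\]
where the maximum is over a bounded number of choices.

Fix one of them, and call the resulting random tensor $\Theta$. By Wick's formula, $\bbE\|\Theta\|^2$ is a sum of at most $105$ terms. Each is an inner product of two tensors obtained from $T$ by contracting some pairs of indices and permuting the rest. All such tensors have norm at most $\|E\|_*=\kappa n$. So $\bbE\|\Theta\|^2\le105\kappa^2n^2$.

The coordinates of $\Theta$ are Gaussian polynomials of degree at most $4$. For $p\ge2$, hypercontractivity \cite[Chapter 5]{Jan97} bounds the $L^p$ norm of such a polynomial by $(p-1)^2$ times its $L^2$ norm. Minkowski's inequality in $L^{p/2}$ then gives $(\bbE\|\Theta\|^p)^{1/p}\le Cp^2\kappa n$. For large $L$, apply Markov's inequality with $p=c\sqrt L$. For bounded $L$ the claim is trivial.
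\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
Take $W$ independent of $H$, and let
\[
    H_\theta=W\cos\theta+H\sin\theta,\qquad0\le\theta\le\pi/2.
\]
This matrix satisfies \eqref{eq:general} with $(\sin^2\theta)E$ in place of $E$, and its covariance is positive definite for $\theta<\pi/2$. We keep $\kappa$ and $\vartheta$ for the quantities associated with $E$. They dominate those associated with $(\sin^2\theta)E$. So the conditions of Lemma~\ref{lem:intensity} on $\kappa$ and $\vartheta$ give its conclusion for every $H_\theta$ with $\theta<\pi/2$. Set
\[
    \delta=n^{-D-10},\qquad J=\lceil n^4/\delta\rceil,\qquad\theta_j=\frac{\pi j}{2J},\qquad L=\tfrac12C_D(\log n)^2.
\]
The constant $C_D\ge2$ is chosen below, and $c_D$ is then chosen so that $2\kappa L<\vartheta_0$. For $0\le j\le J$, consider two events concerning $H_{\theta_j}$ and its eigenvectors:
\begin{itemize}
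    \item[$\cG_j$:] the spectrum lies in $[-3,3]$, all gaps are at least $\delta$, and $\vartheta(u_a,u_b)\le\kappa L$ for all $a\ne b$;
    \item[$\cG_j^+$:] the spectrum is simple and lies in $(-4,4)$, and $\vartheta(u_a,u_b)\le2\kappa L$ for all $a\ne b$.
\end{itemize}
We must show that $\bbP(\cG_J^+)\ge1-n^{-D}$.

\emph{The start.} The GOE has simple spectrum and Haar eigenvectors, and $\bbP(\|W\|_{\op}\ge4)\le Ce^{-cn}$. By Lemma~\ref{lem:haar},
\[
    1-\bbP(\cG_0^+)\le Ce^{-cn}+Cn^2e^{-c\sqrt L}.
\]

\emph{From $\cG_j^+$ to $\cG_j$.} Let $j<J$. On $\cG_j^+\setminus\cG_j$ there is a pair of eigenvectors with $\vartheta\le\vartheta_0$ and eigenvalues $x,y\in[-4,4]$, for which $\vartheta>\kappa L$, or $|x-y|<\delta$, or $|x|>3$. Lemmas~\ref{lem:KR}, \ref{lem:intensity} and \ref{lem:haar} bound the expected number of such pairs, and give
\[
    \bbP(\cG_j^+\setminus\cG_j)\le Cn^5\big(e^{-c\sqrt L}+\delta^2+e^{-n/6}\big).
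\]

\emph{From $\cG_j$ to $\cG_{j+1}^+$.} Both $\bbE\|W\|^2$ and $\bbE\|H\|^2$ are at most $n+1+2\kappa\le2n$. By the tail bound for norms of Gaussian vectors, the event $\mathcal N=\{\|W\|+\|H\|\le n\}$ has probability at least $1-Ce^{-cn}$. On $\mathcal N$ we have $\|H_{\theta_{j+1}}-H_{\theta_j}\|\le2\delta n^{-3}$.

Suppose that $\cG_j$ also holds. By Weyl's inequality, the spectrum of $H_{\theta_{j+1}}$ is simple and lies in $(-4,4)$. By the Davis--Kahan inequality, each eigenvector moves by at most $Cn^{-3}$, for a suitable choice of its sign. Each tensor in the definition of $\vartheta$ is multilinear in at most four unit vectors, with $\|T\|\le\kappa n$ and a prefactor of at most $n$. So each $\vartheta(u_a,u_b)$ changes by at most $C\kappa/n\le\kappa L$. Hence $\mathcal N\cap\cG_j\subset\cG_{j+1}^+$.

Since $J\le2n^{D+14}$, the three steps give
\[
    1-\bbP(\cG_J^+)\le Ce^{-cn}+Cn^{D+19}\big(e^{-c\sqrt L}+n^{-2D-20}+e^{-n/6}\big).
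\]
This is at most $n^{-D}$ when $C_D$ and $n_D$ are large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
We keep the notation of the previous proof. By outer regularity, we may assume that $B$ is open. Suppose that $\cG_J^+$ holds and that $H$ has a pair of eigenvectors in $B$. The spectrum is simple and $2\kappa L<\vartheta_0$. So, for all $\theta$ close enough to $\pi/2$, the matrix $H_\theta$ has a pair of eigenvectors in $B\cap\{\vartheta\le\vartheta_0\}$ with eigenvalues in $[-4,4]$. For each $\theta<\pi/2$, the latter event has probability at most $Cn^5\nu(B)$, by Lemmas~\ref{lem:KR} and \ref{lem:intensity}. Fatou's lemma along a sequence $\theta\uparrow\pi/2$ gives the first assertion.

For the second, recall from Section~\ref{subsec:reduction} that $X_n$ has the same eigenvectors as $n^{-1/2}\cT^{-1}X_n$. By \eqref{eq:kappaF}, this matrix has $\kappa\le C(n\rho+n^{-1/2})$. It remains to decrease $c_D$ and increase $n_D$.
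\end{proof}

\appendix
\section{Miscellaneous proofs}\label{sec:misc}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
The notation in this proof is independent of the rest of the paper. Let $S^2=\bbE\|A\|^2$, let $\gamma$ be the standard Gaussian measure, and take $Z$ independent of $(\xi,A)$. For $t>0$ put $\xi_t=e^{-t}\xi+\sqrt{1-e^{-2t}}\,Z$. Let $f$ be the density of $\xi_t$ with respect to $\gamma$, and define
\[
    \ell=\log f,\qquad v=\nabla\ell,\qquad B(x)=\bbE[A\mid\xi_t=x],\qquad a=e^{-2t}B.
\]
Inside an expectation, functions of $x$ are evaluated at $\xi_t$.

The functions $f$ and $B$ are smooth, and $B$ is bounded. Differentiating the Gaussian kernel shows that any derivative of $f$ or $fB$, divided by $f$, is a conditional expectation given $\xi_t$ of a polynomial in $(\xi,Z,A)$. So all derivatives of $\ell$ and $B$ of positive order have finite moments of all orders, locally uniformly in $t>0$. This justifies the differentiations and integrations by parts below.

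\emph{Step 1: an evolution identity.} Let $\cL=\Delta-x\cdot\nabla$ and $\mathcal M=\partial_t-\cL-2v\cdot\nabla$. Both $f$ and $fB$ are annihilated by $\partial_t-\cL$. Hence $\mathcal MB=0$ and $\mathcal M\ell=-\|v\|^2$. For a function $\varphi(t,x)$ we have $\bbE\cL\varphi=-\bbE[v\cdot\nabla\varphi]$, and so
\[
    \frac d{dt}\bbE\varphi=\bbE[\partial_t\varphi+\cL\varphi]=\bbE\mathcal M\varphi.
\]
Let $g(\ell,B)$ be smooth, and bounded together with its first two derivatives when $B$ is bounded. The chain rule gives
\begin{equation}\label{eq:evolution}
    -\frac d{dt}\bbE g(\ell,B)=\bbE\Big[\partial_\ell g\,\|v\|^2+\sum_k\Hess g\big((v_k,\partial_kB),(v_k,\partial_kB)\big)\Big].
\end{equation}
Taking $g=\|B\|^2$ and using $\bbE\|B\|^2\le S^2$, we get
\begin{equation}\label{eq:energy}
    2\int_0^\infty\bbE\|\nabla B\|^2\,dt\le S^2.
\end{equation}

\emph{Step 2: the Fisher information where $B$ is small.} Let $\chi=\chi_0(\|B\|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$. We claim that
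\begin{equation}\label{eq:fisher}
    \bbE\big[\chi^2\|v\|^2\big]\le Ce^{-4t}S^2+C\,\bbE\|\nabla B\|^2.
\end{equation}
For a vector field $w$ put $\delta w=-\operatorname{div}w+(x-v)\cdot w$, so that $\bbE[\varphi\,\delta w]=\bbE[w\cdot\nabla\varphi]$. By \eqref{eq:stein} and Gaussian integration by parts in $Z$, we have $\bbE[x\cdot w]=\bbE\langle I+a,\nabla w\rangle$. Equivalently, $v_i=\delta a_i$, where $a_i$ is the $i$th row of $a$. Differentiate this in $x_j$. With $U=\nabla^2\ell$, we obtain
\begin{equation}\label{eq:bochner}
    \big((I+a)U\big)_{ij}=a_{ij}+\delta(\partial_ja_i).
\end{equation}

Let $\Gamma=\chi^2(I+a)^{-1}a$, extended by zero where $\chi=0$. On the support of $\chi$ we have $\|a\|\le1/2$, and the $k$th partial derivative of $(I+a)^{-1}a$ is $(I+a)^{-1}(\partial_ka)(I+a)^{-1}$. Therefore
\[
    \|\Gamma\|\le2\|a\|,\qquad\|\nabla\Gamma\|+\|\nabla\chi\|\le C\|\nabla B\|.
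\]
Multiplying \eqref{eq:bochner} by $\Gamma_{ij}$, summing and taking expectations gives
\[
    \bbE\big[\chi^2\langle a,U\rangle\big]=\bbE\langle\Gamma,a\rangle+\bbE\sum_{i,j,k}\partial_k\Gamma_{ij}\,\partial_ja_{ik}\le2e^{-4t}S^2+C\,\bbE\|\nabla B\|^2.
\]
On the other hand,
\begin{align*}
    \bbE\big[\chi^2\|v\|^2\big]=\sum_i\bbE\big[\chi^2v_i\,\delta a_i\big]&=\bbE\big[\chi^2\langle a,U\rangle\big]+2\,\bbE[\chi\,v\cdot a\nabla\chi]\\
    &\le\bbE\big[\chi^2\langle a,U\rangle\big]+\tfrac12\bbE\big[\chi^2\|v\|^2\big]+C\,\bbE\|\nabla B\|^2.
\end{align*}
The last two displays prove \eqref{eq:fisher}.

\emph{Step 3: conclusion.} Let $h(\ell)=\ell^2/(1+\ell^2)$ and $g=\chi^2h(\ell)$. The first two derivatives of $g$ in $\ell$ are at most $C\chi^2$ in absolute value. The mixed derivative has norm at most $C\chi$, and the Hessian in $B$ has operator norm at most $C$. By \eqref{eq:evolution},
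\[
    \Big|\frac d{dt}\bbE g\Big|\le C\,\bbE\big[\chi^2\|v\|^2\big]+C\,\bbE\|\nabla B\|^2.
\]
As $t\to\infty$, the law of $\xi_t$ tends to $\gamma$ in total variation, so $\bbE g\to0$. By \eqref{eq:energy} and \eqref{eq:fisher}, $\bbE g\le CS^2$ for every $t>0$. Since $\bbP(\chi\ne1)\le16S^2$, also $\bbE h(\ell)\le CS^2$. Consequently
\[
    \dTV(\xi_t,Z)=\bbE(1-e^{-\ell})_+\le\bbE\min\{1,|\ell|\}\le\big(2\,\bbE h(\ell)\big)^{1/2}\le CS.
\]
Total variation is lower semicontinuous under weak convergence, so we may let $t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
The function
\[
    \Phi(A,z)=\det(A+\ii z_+)\det(A+\ii z_-)=\det\big((A+\ii z_0)^2+\|z'\|^2\big)
\]
is a polynomial on $\Sym_m\times\bbR^6$. At a point where $\Phi\ne0$ and $s=\|z'\|>0$, put $G_\pm=(A+\ii z_\pm)^{-1}$. If $(B_j)$ is an orthonormal basis of $\Sym_m$ and $G$ is complex symmetric, then
\[
    \sum_j(\Tr GB_j)^2=\Tr G^2,\qquad\sum_j\Tr(GB_jGB_j)=\tfrac12\big((\Tr G)^2+\Tr G^2\big).
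\]
It follows that
\[
    \frac{\Delta_A\Phi}\Phi=2\Tr G_+G_--\frac12\sum_\pm\big((\Tr G_\pm)^2-\Tr G_\pm^2\big).
\]
On functions of $(z_0,s)$ we have $\Delta_z=2(\partial_{z_+}^2+\partial_{z_-}^2)+\frac4s\partial_s$. Moreover,
\[
    \frac{\partial_{z_\pm}^2\Phi}\Phi=\Tr G_\pm^2-(\Tr G_\pm)^2,\qquad\frac{\partial_s\Phi}\Phi=\ii\Tr(G_+-G_-)=2s\Tr G_+G_-.
\]
Hence $\Delta_A\Phi=\frac14\Delta_z\Phi$ as polynomials. The two Laplacians commute, so $e^{\Delta_A/n}\Phi=e^{\Delta_z/(4n)}\Phi$. Evaluating at $(A,0)$ gives the lemma.
\end{proof}

\end{document}
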